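# EPISTEMIC EXCESS RATE UNDER NATURAL PREDICTIVE KL: UNRESTRICTED DECODERS, FREE RATE, AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When does an optimally compressed forecast become unable to evaluate a future measurement? A recent theorem bounds the extra rate needed for log-Fisher fidelity in a Gaussian sensing model with target variance $M$. It assumes Gaussian decoders, and it bounds the context information retained at the predictive optimum by $O(M^{-2})$. We extend the theorem to unrestricted decoders at finite $M$, which was left open, and determine the sharp asymptotics for both decoder classes. The retained information is positive for every $M$ but decays like $\exp[-\Theta(\log^2M)]$; we find it up to a factor $1+o(1)$. Explaining a small fraction $\delta$ of the log-Fisher variance starts to cost extra rate at $M=\exp[\Theta(\sqrt{\log(1/\delta)})]$, whereas the earlier sufficient condition required $M$ of order $\delta^{-1/2}$. We locate this threshold up to a factor $1+o(1)$, obtain the limiting excess-rate profile uniformly in $\delta$, and compute the exact $M^{-2}$ term at fixed $\delta$. The converses rest on a tail-weighted data-processing inequality for a channel whose ordinary contraction coefficient equals one.

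## 1 INTRODUCTION

A representation trained to predict spends its rate on the distinctions that improve its forecasts (9; 12). An agent choosing a measurement also needs to know how informative that measurement will be. The paper (1) shows that these demands can conflict under compression, even when measurement quality is a function of the uncompressed forecast. It measures the conflict by the *epistemic excess rate* $\Delta R_E$, and it introduces the *free epistemic rate* $J_E^+$, the context information that survives at the predictive optimum.

Its main result for the natural predictive loss (1, Theorem 17) concerns a target of variance $M$, measured with noise whose logarithmic variance is Gaussian. If $r_E$ is the rate needed for the epistemic task alone, that theorem gives

$$|\Delta R_E-r_E|=O(M^{-2}),\qquad J_E^+=O(M^{-2}).$$

It covers only Gaussian predictive decoders, although the Bayes forecast is a scale mixture. It also leaves undetermined whether $J_E^+$ vanishes at finite $M$, and where collapse ($\Delta R_E=0$) gives way to separation ($\Delta R_E>0$).

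We settle these questions in the same model. Let $s^2$ be the variance of the log-Fisher information, and let $\delta_c$ be the largest fraction of it that can be explained at no excess rate. For both Gaussian and unrestricted decoders, we prove

$$\boxed{J_E^+>0\ \text{ for all }M,\qquad \delta_c\sim2J_E^+,\qquad \log J_E^+\sim-\frac{\log^2M}{2s^2}.}$$

Theorem 3 gives an explicit asymptotic equivalent of $J_E^+$ itself.

The mechanism is not visible in a local expansion of the predictive loss. At large $M$, typical contexts are not worth describing. Rare contexts with very large noise are, because a forecast that misses them is heavily penalized. To leading order, the predictive optimum retains only a flag for this rare event.

## 2 SETUP: OBSERVATION MODEL AND DECODER CLASSES

Following (1), let $H=(U,V)$ have independent coordinates $U\sim\mathcal N(0,\sigma_U^2)$ and $V\sim\mathcal N(0,\sigma_V^2)$. The future observation $Y^+=(Y_P^+,Y_E^+)$ has conditional law

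$$K_{u,v}=\mathcal N(u,\tau^2)\otimes\mathcal N(0,M+n(v)),\qquad n(v)=\sigma_0^2e^{cv},\quad c\ne0.$$

The measurement has Fisher information $1/n(V)$ about the target. An encoder $Z\sim p(z\mid H)$ has rate $I(H;Z)$, in nats. Its epistemic distortion $D_E^*(Z)$ is the minimum mean-square error for $\log(1/n(V))$. Its predictive distortion is

$$D_P^*(Z)=\inf_{\widehat K}\mathbb E\,\mathrm{KL}(K_{U,V}\|\widehat K(Z)).$$

We treat two decoder classes together.

- **Class F** consists of the laws $K_{\hat u,\hat v}$, as in (1).
- **Class B** consists of all probability laws. The Bayes forecast is then optimal, and $D_P^*(Z)=I(Y^+;H\mid Z)$.

Let $R_P$ be the infimal rate subject to $D_P^*\le D$. Let $R_{P,E}$ be the infimal rate when $D_E^*\le D_E$ is also required. Define

$$\Delta R_E=R_{P,E}-R_P,\qquad J_E^+=\lim_{\epsilon\downarrow0}\sup\{I(V;Z\mid U):D_P^*(Z)\le D,\ I(H;Z)\le R_P+\epsilon\}.$$

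**Normalization.** Put

$$s=|c|\sigma_V,\qquad X=\frac{cV}{s},\qquad L=\frac1s\log\frac{M}{\sigma_0^2},\qquad q(x)=1+e^{s(x-L)}.$$

Then $X$ has the standard normal law $\gamma$, with density $\varphi$ and upper tail $\bar\Phi$. Given $X=x$, the variable $Y=Y_E^+/\sqrt M$ has law $N_{q(x)}$, where $N_r$ denotes $\mathcal N(0,r)$ or its density. We express the epistemic requirement through

$$\delta=1-D_E/s^2\in(0,1),\qquad r_E=-\tfrac12\log(1-\delta).$$

Throughout, $G$ is standard normal, $h_2$ is binary entropy, $\mu(f)=\int f\,d\mu$, and $\bar q=\gamma(q)$. Unless stated otherwise, limits are taken as $M\to\infty$ with $D,\sigma_U,\sigma_V,\sigma_0,\tau,c$ fixed.

## 3 PREDICTIVE–EPISTEMIC RATE REGION

The two classes differ through the following quantities.

| | Class F | Class B |
|---|---|---|
| $R_U(d)$, $d>0$ | $\frac12\log_+\frac{\sigma_U^2}{2\tau^2d}$ | $\frac12\log_+\frac{\sigma_U^2}{\tau^2(e^{2d}-1)}$ |
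| $D_{\max}$ | $\sigma_U^2/(2\tau^2)$ | $\frac12\log(1+\sigma_U^2/\tau^2)$ |
| $\eta=-1/R_U'(D)$ | $2D$ | $1-e^{-2D}$ |
| best forecast $Q_\mu$ of $Y$ when $X\sim\mu$ | $N_{\mu(q)}$ | $\int N_{q(x)}\,\mu(dx)$ |
| $m(t)$, $t\ge0$ | $t$ | $\mathbb E\min\{tG^2,1\}$ |

Set $R_U(d)=\infty$ for $d\le0$. We assume $0<D<D_{\max}$ throughout, so that prediction requires positive rate.

A *context encoder* is any $W$ jointly distributed with $X$. Let $\mu_W$ be its posterior, and write

$$I(W)=I(X;W),\qquad d(W)=\mathbb E\,\mathrm{KL}(N_{q(X)}\|Q_{\mu_W}),\qquad \mathrm{ev}(W)=\operatorname{Var}\mathbb E[X\mid W].$$

**Proposition 1 (Reduction to the context).** *In either class, put $\mathcal R(W)=R_U(D-d(W))+I(W)$. Then*

$$R_P=\inf_W\mathcal R(W),\qquad R_{P,E}=\inf_{\mathrm{ev}(W)\ge\delta}\mathcal R(W),\qquad J_E^+=\lim_{\epsilon\downarrow0}\ \sup_{\mathcal R(W)\le R_P+\epsilon}I(W).$$

The proof is a standard tensorization argument (Appendix A.2). It shows that encoding $U$ and $V$ jointly gives no advantage.

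## 4 COLLAPSE AND SEPARATION AT FINITE $M$

**Theorem 2 (Finite-$M$ bounds).** *In either class and for every $M>0$,*

$$0\le\Delta R_E\le r_E,\qquad J_E^+>0.$$

*There is a number $\delta_c\in[0,1-e^{-2J_E^+}]$ such that $\Delta R_E>0$ if and only if $\delta>\delta_c$. If $\bar d:=\operatorname{Var}n(V)/(4M^2)<D$, then*

$$\boxed{r_E-\mathcal G_M\le\Delta R_E\le r_E,\qquad J_E^+\le\mathcal G_M:=R_U(D-\bar d)-R_U(D).}$$

The proof is in Appendix A.3. In class F, the two bounds involving $\mathcal G_M$ are those of (1), whose upper bound was $r_E+\mathcal G_M$. In class B,

$$\mathcal G_M=\frac12\log\frac{e^{2D}-1}{e^{2(D-\bar d)}-1}.$$

For the benchmark of (1), with $s=0.8$, $\sigma_0^2=0.5$, $D=0.1$ and $D_E=0.16$, the unrestricted excess rate is therefore at least $0.52$ nats for every $M\ge2$.

In the coordinate-weighted model of (1), the free rate is exactly zero below an activation weight. Theorem 2 shows that the natural loss has no such phase.

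## 5 SHARP PHASE SEPARATION

### 5.1 THE ACTIVATION LEVEL

For $t>0$, put $A=t\,m'(t)$ and

$$a(t)=L+\frac{\log(tL^2)}s+\frac{2}{s^2L}\left\{\log(tL^2)+\frac{\mathbf 1_{\mathrm B}}{A}\,\mathbb E\Big[\log\frac{2L}{esG^2};\,tG^2>1\Big]\right\},$$

where $\mathbf 1_{\mathrm B}$ is one in class B and zero in class F. Explicitly, $A=t$ in class F and $A=\mathbb E[tG^2;tG^2\le1]$ in class B.

To interpret this level, consider reporting that $X$ exceeds a large $x$. Each report costs about $x^2/2$ nats and saves about $m(q(x)/x^2)\,x^2/2$ in predictive loss. A nat spent on $U$ saves $\eta$. The report is therefore worthwhile above $a(t)$, where $m(t)=\eta$.

### 5.2 PHASE-SEPARATION THEOREM

Define

$$x_\delta=\sqrt{2\log(e/\delta)},\qquad M_\delta=\sigma_0^2\,e^{sx_\delta}/x_\delta^2.$$

**Theorem 3 (Sharp natural-KL excess rate).** *In either class, let $t$ be the unique solution of $m(t)=\eta$, and let $a=a(t)$. The following hold as $M\to\infty$.*

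*(i) The free epistemic rate and the separation boundary satisfy*

$$\boxed{J_E^+\sim\tfrac12L\varphi(a),\qquad\delta_c\sim L\varphi(a).}$$

*(ii) The excess rate has a limiting profile, uniformly over all epistemic tolerances:*

$$\boxed{\sup_{0<\delta<1}\left|\frac{\Delta R_E}{r_E}-\Big[1-\frac{m(M_\delta/M)}{\eta}\Big]_+\right|\to0.}$$

*(iii) For fixed $\delta\in(0,1)$,*

$$\boxed{\Delta R_E=r_E-\frac{\sigma_0^4e^{s^2}(e^{s^2\delta}-1)}{4\eta M^2}+O(M^{-3}).}$$

The proof is in Appendix D.

### 5.3 CRITICAL TARGET UNCERTAINTY

**Corollary 4 (Sharp threshold in $M$).** *For every $\epsilon\in(0,1)$ there are $M_0$ and $\delta_0>0$ such that, for $\delta<\delta_0$,*

$$\Delta R_E=0\ \text{ if }\ M_0\le M\le(1-\epsilon)\frac{M_\delta}t,\qquad \Delta R_E>0\ \text{ if }\ M\ge(1+\epsilon)\frac{M_\delta}t.$$

**Comparison with the earlier bounds.** The separation condition in (1) requires $M>\sqrt{\operatorname{Var}n(V)/(4D\delta)}$. The true threshold $M_\delta/t$ grows more slowly than every power of $1/\delta$, and below it the excess rate is exactly zero. The single error term $\mathcal G_M$ also combines two different scales. The deficit $r_E-\Delta R_E$ has order $M^{-2}$, because an epistemic description improves the forecast. The information retained without an epistemic constraint is smaller than every power of $1/M$.

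## 6 A TAIL-WEIGHTED DATA-PROCESSING INEQUALITY

Let $d_0$ be the value of $d(W)$ for a constant encoder. Define

$$\Gamma(\mu)=\mathrm{KL}(Q_\mu\|Q_\gamma),\qquad g(W)=d_0-d(W)=\mathbb E\,\Gamma(\mu_W).$$

In class B, the gain $g(W)$ equals $I(Y;W)$. A bound $g\le\eta I$ would make context description unprofitable. No such bound holds: $\sup_Wg/I$ is one in class B and infinite in class F (Appendix A.3). We therefore determine the best additive defect,

$$S(\eta')=\sup_{I(W)<\infty}\{g(W)-\eta'I(W)\}.$$

Let $P$ be the marginal density of $Y$. Set

$$\kappa(r)=\begin{cases}r/2&\text{in class F},\\ \mathbb E\log\big[P(0)/P(\sqrt r\,G)\big]&\text{in class B},\end{cases}$$

and

$$k(x)=\kappa(q(x)),\qquad b=L-\sqrt L,\qquad\Lambda(x)=-\log\big(2e\,x^2\varphi(x)q(x)\big).$$

Uniformly on $x>b$, we have $\Lambda(x)=x^2/2+O(\log(xq(x)))\sim x^2/2$.

**Lemma 5 (Tail-weighted data processing).** *Fix $\bar\eta<\infty$. There is a constant $C$ such that the following holds for large $M$. For every $\eta'\in[0,\bar\eta]$ and every law $\mu$ with $\mu(q)<\infty$, writing $\alpha=\mu((b,\infty))$,*

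$$\Gamma(\mu)\le\Big(\eta'+\frac C{L^2}\Big)\mathrm{KL}(\mu\|\gamma)+\Big(1+\frac1{L^2}\Big)\int_b^\infty[k+2-\eta'\Lambda]_+\min\Big\{1,\frac{[x^2/2+\log\alpha]_+}{\Lambda}\Big\}\,d\mu.$$

When the minimum is replaced by one, the last term is linear in $\mu$, so its average over posteriors does not depend on the encoder. Keeping the minimum gives information about the structure of near-optimal encoders. The proof is in Appendix B.

**Proposition 6 (Sharp defect).** *Fix any $t>0$ and $u\in\mathbb R$. If $\eta'=m(t)+(u+o(1))/L$, then*

$$S(\eta')\sim\tfrac12sA\,e^{-u/(sA)}\varphi(a(t)).$$

A single threshold on $X$ attains this value asymptotically (Appendix C).

## 7 RELATED WORK AND DISCUSSION

The model, the quantities $\Delta R_E$ and $J_E^+$, and the comparison argument behind $\mathcal G_M$ come from (1). Weiss (13) exhibits a related conflict between waveform fidelity and localization. Liu et al. (10) treat two quadratic fidelity constraints for Gaussian observations.

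Class B is an information bottleneck (12; 14), and class F is a Bregman rate–distortion problem (4). The formula for $R_U$ in class B is the Gaussian bottleneck curve (7). Proposition 1 adapts the tensorization arguments of (3; 14). The initial slope of a bottleneck curve is a strong data-processing constant (2; 3). Calmon, Polyanskiy and Wu (6) develop nonlinear substitutes for additive-noise channels with no linear contraction. Lemma 5 serves a similar purpose for a fixed input to a variance channel.

The idea of describing a Gaussian efficiently at low rate by a distant threshold is due to work on low-resolution quantization, notably Marco and Neuhoff (11). Bansal, Poudel and Scott (5, Proposition B.8) use such thresholds to attain the initial slope of the Gaussian bottleneck. Our contribution is the matching converse over all encoders in the sensing model, with enough precision to locate the separation boundary.

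**Limitations.** We retain the independent Gaussian sources and static experiment of (1). Parts (i) and (ii) of Theorem 3 are asymptotic in $\log M$ and may converge slowly; Theorem 2 is the appropriate statement at moderate $M$. Threshold encoders are not claimed to be exactly optimal at finite $M$.

## 8 CONCLUSION

Predictive–epistemic separation persists when the decoder may use any forecast. Under the natural loss, predictive compression keeps a warning about exceptionally noisy measurements and almost nothing else about measurement quality. The probability of that warning determines both the free epistemic rate and the onset of excess rate.

## A REDUCTION AND FINITE-$M$ PROOFS

Positive constants $C,c_0$ may change between lines. They do not depend on $M$ or on the encoder.

### A.1 PRELIMINARY FACTS

We use the following results from (8):

- Pinsker's inequality, $\|P_1-P_2\|_1^2\le2\,\mathrm{KL}(P_1\|P_2)$.
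- Fano's inequality for a bit: its conditional entropy is at most $h_2$ of the error probability of any test.
- The entropy power inequality, $e^{2h(X_1+X_2)}\ge e^{2h(X_1)}+e^{2h(X_2)}$ for independent real variables.
- The Gaussian rate–distortion theorem: $\mathrm{ev}(W)\le1-e^{-2I(W)}$, with equality for Gaussian test channels.

Cauchy–Schwarz and the bound of squared Hellinger distance by KL give

$$|P_1(f)-P_2(f)|\le\big(\|f\|_{L^2(P_1)}+\|f\|_{L^2(P_2)}\big)\sqrt{\mathrm{KL}(P_1\|P_2)}.\tag{A1}$$

For any forecast $Q$ in the class, expanding the logarithms gives

$$\int\mathrm{KL}(N_q\|Q)\,d\mu=\int\mathrm{KL}(N_q\|Q_\mu)\,d\mu+\mathrm{KL}(Q_\mu\|Q).\tag{A2}$$

This proves the optimality of $Q_\mu$ and the identity $g(W)=\mathbb E\Gamma(\mu_W)$. The first term on the right equals $\frac12[\log\mu(q)-\mu(\log q)]$ in class F and is no larger in class B. Since $q\ge1$, Taylor's theorem yields $d_0\le\frac14\operatorname{Var}q(X)=\bar d$. Applied to posteriors, it yields $d(W)\le\frac14\mathbb E\operatorname{Var}(q\mid W)$. A fine finite quantizer thus has $d(W)<D$ and $\mathcal R(W)<\infty$.

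### A.2 PROOF OF PROPOSITION 1

*Proof.* Given a predictively feasible $Z$ of finite rate, put $W=(Z,U)$. Independence gives $I(W)=I(V;Z\mid U)$ and $I(H;Z)=I(U;Z)+I(W)$. Also $\mathrm{ev}(W)\ge\mathrm{ev}(Z)=1-D_E^*(Z)/s^2$.

In class F the loss is additive, and refining $Z$ to $W$ can only reduce its second term. Hence

$$D_P^*(Z)\ge\frac{\sigma_U^2e^{-2I(U;Z)}}{2\tau^2}+d(W).$$

In class B,

$$D_P^*(Z)=I(Y_P^+;H\mid Z)+I(Y;H\mid Z,Y_P^+).$$

Apply the entropy power inequality for each value of $Z$, and then Jensen's inequality. The first term is at least $\frac12\log(1+\sigma_U^2e^{-2I(U;Z)}/\tau^2)$. Since $Y_P^+$ is $U$ plus independent noise, the second term is at least $h(Y\mid Z,U)-h(Y\mid X)=d(W)$.

In both classes, $I(U;Z)\ge R_U(D-d(W))$, so $I(H;Z)\ge\mathcal R(W)$.

Conversely, given $W$ with $\mathcal R(W)<\infty$, encode $U$ independently through a Gaussian test channel of rate $R_U(D-d(W))$. The combined encoder is predictively feasible. It has rate $\mathcal R(W)$, conditional context information $I(W)$, and explained variance $\mathrm{ev}(W)$. The three formulas follow. □

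### A.3 PROOF OF THEOREM 2

*Proof.* **Rate bounds.** Append to any $W$ a Gaussian test channel for $X$ of rate $r_E$, conditionally independent of $W$ given $X$. This raises $I$ by at most $r_E$, does not raise $d$, and ensures $\mathrm{ev}\ge\delta$. Thus $\Delta R_E\le r_E$.

Every $W$ satisfies $\mathcal R(W)\ge R_U(D)+I(W)$, and the constant encoder gives $R_P\le R_U(D-\bar d)$. Since $\mathrm{ev}\ge\delta$ implies $I\ge r_E$, both bounds involving $\mathcal G_M$ follow.

**The boundary.** The quantities $I,d,\mathrm{ev}$ are affine under revealed time-sharing, and $R_U$ is convex. Hence $\delta\mapsto\Delta R_E$ is finite, convex and nondecreasing on $[0,1)$, and vanishes at zero. If $\Delta R_E=0$, Proposition 1 gives $J_E^+\ge r_E$. The zero set is therefore an interval $[0,\delta_c]$ with $\delta_c\le1-e^{-2J_E^+}<1$.

**Positivity.** Fix $M$ and let $x\to\infty$. Take $W_x=\mathbf 1\{X>x\}$ and $\mu=\gamma(\cdot\mid X>x)$. Then $I(W_x)\sim\bar\Phi(x)x^2/2$ and $g(W_x)\ge\bar\Phi(x)\Gamma(\mu)$. In class F, $\Gamma(\mu)/x^2\to\infty$, because $\mu(q)\ge q(x)$.

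In class B, consider the event $E=\{Y^2>q(x)/x\}$. We have $Q_\mu(E)\to1$, while

$$Q_\gamma(E)\le\bar\Phi(x-\sqrt x)+\Pr\Big\{G^2>\frac{q(x)}{x\,q(x-\sqrt x)}\Big\}\le e^{-(1-o(1))x^2/2}.$$

Data processing gives $\Gamma(\mu)\ge(1-o(1))x^2/2$. Since $\eta<1$ in this class, in both classes some $W$ has $g(W)>\eta I(W)$.

It follows that $R_P<R_U(D-d_0)$. For $D>d_0$, use $-R_U'\ge1/\eta$ on $(0,D]$; otherwise the right side is infinite.

Suppose $J_E^+=0$. Then some sequence has $\mathcal R(W_j)\to R_P$ and $I(W_j)\to0$. This forces $g(W_j)\to0$. In class B the reason is $g\le I$. In class F, write $q_W=\mathbb E[q\mid W]$ and apply (A1) to $q(X)\operatorname{sign}(q_W-\bar q)$ under the joint and product laws:

$$g(W)=\tfrac12\mathbb E\log(\bar q/q_W)\le\tfrac12\mathbb E|q_W-\bar q|\le\|q\|_{L^2(\gamma)}\sqrt{I(W)}.$$

Thus $\mathcal R(W_j)\to R_U(D-d_0)$, a contradiction. □

## B THE TAIL-WEIGHTED INEQUALITY

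### B.1 LIKELIHOOD RATIOS

Put $\ell_x=N_{q(x)}/P$, and let $\|\cdot\|$ be the $L^2(P)$ norm.

**Lemma 7.** *Let $e^{2s\theta}=3/2$. For large $M$,*

$$\varphi(x)\|\ell_x\|^2\le Ce^{-\theta x}\quad(x>b),\qquad\|\ell_x-1\|\le Ce^{-s\sqrt L}\quad(x\le b).$$

*Proof.* Let $x>b$. For $x'\in[x-2\theta,x-\theta]$ we have $\frac23q(x)\le q(x')\le q(x)$. Hence

$$P(y)\ge\theta\varphi(x-\theta)(2\pi q(x))^{-1/2}e^{-3y^2/(4q(x))}.$$

Integration gives $\|\ell_x\|^2\le\sqrt2/(\theta\varphi(x-\theta))$, which proves the first bound.

Since $q\le2$ with probability at least $1/2$, we have $P\ge N_1/3$. Put $\ell_*=N_1/P$, so that $\|\ell_*\|^2\le3$. For $x\le b$,

$$\|\ell_x-\ell_*\|^2\le3\chi^2(N_{q(x)}\|N_1)=3\big[(1-(q(x)-1)^2)^{-1/2}-1\big]\le Ce^{-2s\sqrt L}.$$

Now $1-\ell_*=\int(\ell_x-\ell_*)\,d\gamma$. By the first bound and Cauchy–Schwarz, the region $x>b$ contributes at most $Ce^{-\theta b/2}$ to the norm of this integral. The triangle inequality completes the proof. □

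### B.2 PROOF OF LEMMA 5

*Proof.* Assume $\mathcal H=\mathrm{KL}(\mu\|\gamma)<\infty$, and write $f=d\mu/d\gamma$. With $\psi(u)=(1+u)\log(1+u)-u$, we have $\mathcal H=\gamma(\psi(f-1))$.

**Step 1: isolate large densities in the tail.** Put

$$w=(f-1)\mathbf 1\{x>b,\ f-1\ge e^2\},\qquad w_0=f-1-w.$$

Pinsker's inequality, the bound $\psi(u)\ge u^2/18$ on $[-1,e^2]$, and the bound $\psi(w)\ge w(\log w-1)$ give

$$\int_{-\infty}^b|w_0|\,d\gamma\le\sqrt{2\mathcal H},\qquad\int_b^\infty w_0^2\,d\gamma\le18\mathcal H,\qquad\gamma(w)\le\int_{w>0}w(\log w-1)\,d\gamma\le\mathcal H.\tag{B1}$$

Also $\gamma(w)\le\alpha\le1$, and

$$\gamma(w)^2\le4\mathcal H/L^2.\tag{B2}$$

If $\gamma(w)\le L^{-2}$, this follows from (B1). Otherwise, Jensen's inequality on $(b,\infty)$ gives $\mathcal H\ge\gamma(w)[\log(\gamma(w)/\bar\Phi(b))-1]\ge\gamma(w)L^2/4$.

**Step 2: remove the remainder.** In class B,

$$Q_\mu/P-1=u_1+u_0-\gamma(w),\qquad u_1=\int w\ell_x\,d\gamma\ge0,\quad u_0=\int w_0(\ell_x-1)\,d\gamma.$$

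Lemma 7 and (B1) give $\|u_0\|^2\le Ce^{-2s\sqrt L}\mathcal H$. For $v\ge0$ and $v+u\ge-1$,

$$\psi(v+u)=\psi(v)+u\log(1+v)+(1+v)\psi\Big(\frac u{1+v}\Big)\le\psi(v)+u\log(1+v)+u^2.$$

Moreover, $\frac12\log^2(1+v)\le\psi(v)$, by differentiation. Take $v=u_1$ and $u=u_0-\gamma(w)$. Discard the nonpositive term $-\gamma(w)\log(1+u_1)$, and use $u_0\log(1+u_1)\le L^{-2}\psi(u_1)+L^2u_0^2/2$. Together with (B2), this gives

$$\Gamma(\mu)\le(1+L^{-2})\,\mathbb E_P\psi(u_1)+CL^{-2}\mathcal H.\tag{B3}$$

In class F, put $j=q/\bar q-1$ and $\zeta(u)=u-\log(1+u)$. Then

$$\Gamma(\mu)=\tfrac12\zeta(u_1+u_0),\qquad u_1=\gamma(wj),\quad u_0=\gamma(w_0j).$$

For large $M$, we have $j>0$ on $(b,\infty)$, $|j|\le e^{-s\sqrt L}$ elsewhere, and $\gamma(j^2)\le Ce^{-2sL}$. Thus $u_1\ge0$, $u_0^2\le Ce^{-2s\sqrt L}\mathcal H$, and $u_1+u_0\ge1/\bar q-1\ge-1/2$. Since $\zeta''\le4$ on $[-1/2,\infty)$ and $\frac12(\zeta')^2\le\zeta$ on $[0,\infty)$, the same argument gives

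$$\Gamma(\mu)\le(1+L^{-2})\,\tfrac12\zeta(u_1)+CL^{-2}\mathcal H.\tag{B4}$$

If $\alpha=0$, the proof is complete. Assume $\alpha>0$.

**Step 3: apply Jensen's inequality with an adapted weight.** On $(b,\infty)$ put

$$\rho(x)=\tfrac12\big(x^{-2}+w(x)\varphi(x)/\alpha\big),\qquad\lambda=w\varphi/\rho,\qquad\nu(x)=x^2\varphi(x).$$

Then $\int\rho\,dx\le1$ and $\lambda\le2\min\{\alpha,w\nu\}$. The functions $\psi$ and $\zeta$ are convex and vanish at zero, so Jensen's inequality applies with the subprobability density $\rho$. For $u\ge0$ we have $\psi(u)\le u\log(1+u)$ and $\zeta(u)\le u\min\{1,u\}$. Consequently, $\mathbb E_P\psi(u_1)$ in (B3) and $\frac12\zeta(u_1)$ in (B4) are at most $\gamma(w\beta)$, where

$$\beta(x)=\begin{cases}\mathbb E_{N_{q(x)}}\log(1+\lambda(x)\ell_x)&\text{in class B},\\ k(x)\min\{1,\lambda(x)q(x)\}&\text{in class F}.\end{cases}$$

**Step 4: interpolate in the logarithm of the density.** Where $w>0$, define

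$$z=\big[\min\{\log w,\log(\alpha/\nu)\}-1\big]_+.$$

Then $\lambda\le2\nu e^{1+z}=e^{z-\Lambda}/q$. We claim that

$$\beta\le L^{-2}+(k+2)\min\{1,z/\Lambda\}.\tag{B5}$$

In class F this is immediate for $z\ge\Lambda$. For $z<\Lambda$, use $e^{z-\Lambda}\le e^{-\Lambda}+z/\Lambda$ and $ke^{-\Lambda}=e\nu q^2\le L^{-2}$.

In class B,

$$\mathrm{KL}(N_{q(x)}\|P)=k(x)-\tfrac12\log(eq(x))-\log\gamma(q^{-1/2}).\tag{B6}$$

This is at most $k(x)$, since $0\le-\log\gamma(q^{-1/2})\le\frac12\log\bar q\le\frac12$. Hence

$$\mathbb E_{N_{q(x)}}\log(1+2\ell_x)\le k(x)+\mathbb E_{N_{q(x)}}\log(2+1/\ell_x)\le k(x)+\log3.$$

As $\lambda\le2$, this proves (B5) for $z\ge\Lambda$. On $[0,\Lambda]$, the function $z\mapsto\mathbb E_{N_{q(x)}}\log(1+2\nu e^{1+z}\ell_x)$ is convex. Its value at $\Lambda$ is at most $k+2$. By Lemma 7, its value at zero is at most $2e\nu\|\ell_x\|^2\le L^{-2}$. This proves (B5).

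Finally,

$$(k+2)\min\{1,z/\Lambda\}\le\eta'z+[k+2-\eta'\Lambda]_+\min\{1,z/\Lambda\}.$$

Multiply (B5) by $w$ and integrate. By (B1) and $z\le\log w-1$, the terms $L^{-2}+\eta'z$ contribute at most $(L^{-2}+\eta')\mathcal H$. In the remaining term, use $w\le f$ and $z\le[x^2/2+\log\alpha]_+$. Substitution into (B3) or (B4) proves the lemma. □

## C THE SHARP DEFECT

### C.1 THE COST OF AN UNREPORTED CONTEXT

**Lemma 8.** *The function $\kappa$ is concave, with $0\le\kappa'\le1/2$. Locally uniformly in $t>0$,*

$$\kappa(tL^2)=\frac{L^2}2m(t)+\mathbf 1_{\mathrm B}\frac Ls\,\mathbb E\Big[\log\frac{estLG^2}2;\,tG^2>1\Big]+O(\sqrt L).$$

*Proof.* Only class B needs an argument. Put $\Omega(r)=\log[P(0)/P(\sqrt r)]$. The function $P(\sqrt r)$ is a positive mixture of the exponentials $e^{-r/(2q)}$ with $q\ge1$. Hence $\Omega$ is concave and $0\le\Omega'\le1/2$. These properties pass to $\kappa(r)=\mathbb E\,\Omega(rG^2)$.

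We claim that, uniformly for $0\le r\le L^{5/2}$,

$$\Omega(r)=\min\{r/2,\Omega_1(r)\}+O(\sqrt L),\qquad\Omega_1(r)=\frac{L^2}2+\frac Ls\log_+\frac{esr}{2L}.\tag{C1}$$

Up to a factor bounded above and below, $e^{-\Omega(r)}$ equals

$$\int q(x)^{-1/2}\exp\Big\{-\frac{x^2}2-\frac r{2q(x)}\Big\}dx.$$

For the upper bound in (C1), $\Omega(r)\le r/2$ always holds, and this suffices when $r\le L^2$. For $r>L^2$, integrate over an interval of length $1/L$ starting at $L+s^{-1}\log(sr/(2L))$. This gives $\Omega(r)\le\Omega_1(r)+O(\log^2L)$.

For the lower bound, put $y=e^{s(x-L)}$, so that $x^2/2\ge L^2/2+(L/s)\log y$. We bound $x^2/2+r/(2q)$ in three cases.

- If $y\le L^{-3}$, it is at least $r/2-1$.
- If $L^{-3}<y<\sqrt L$, then $x^2/2\ge L^2/2-O(L\log L)$. This exceeds $r/2$ when $r\le L^2/2$. For larger $r$, we have $r/(2q)\ge L^{3/2}/8$, and the sum exceeds $\Omega_1(r)$.
- If $y\ge\sqrt L$, then $\log y\ge\log q-L^{-1/2}$. Minimizing $(L/s)\log q+r/(2q)$ over $q\ge1$ shows that the sum is at least $\Omega_1(r)-\sqrt L/s$.

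Integration over $|x|\le2L$ loses only $O(\log L)$ in the exponent. The remaining integral is $O(e^{-2L^2})$. This proves (C1).

Now put $r=tL^2G^2$ and take expectations. The range $r>L^{5/2}$ contributes $o(1)$. Outside that range, the minimum in (C1) equals $r/2$ when $tG^2\le1$, and equals $\Omega_1(r)$ when $tG^2\ge1+C\log L/L$. The intervening event has probability $O(\log L/L)$, and on it the two expressions differ by $O(L\log L)$. The expansion follows. □

### C.2 THE ACTIVATION WINDOW

Fix $t>0$, write $a=a(t)$, and let $\eta'=m(t)+(u+o(1))/L$.

**Lemma 9.** *Locally uniformly in $h$, at $x=a+h/L$,*

$$k(x)-\eta'x^2/2=\tfrac12L(sAh-u)+o(L).\tag{C2}$$

*Moreover, the function $\Psi(x)=[k(x)+2-\eta'\Lambda(x)]_+\mathbf 1\{x>b\}$ satisfies*

$$\gamma(\Psi)\sim\tfrac12sA\,e^{-u/(sA)}\varphi(a).$$

*Proof.* Write $x=L+s^{-1}\log(tL^2)+\Delta$, where $\Delta=O(\log L/L)$. Then

$$q(x)/L^2=t(1+s\Delta)+O(\log^2L/L^2),\qquad x^2/2=L^2/2+(L/s)\log(tL^2)+O(\log^2L).$$

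The expectation in Lemma 8 has $t$-derivative $O(\log L)$. Therefore the left side of (C2) equals

$$\frac{L^2}2sA\Delta+\frac Ls\Big\{\mathbf 1_{\mathrm B}\mathbb E\Big[\log\frac{estLG^2}2;tG^2>1\Big]-m(t)\log(tL^2)\Big\}-\frac{uL}2+o(L).$$

Since $m(t)=A+\mathbf 1_{\mathrm B}\Pr(tG^2>1)$, the expression in braces is $-A$ times the one in the definition of $a(t)$. Substituting that definition proves (C2).

Fix $h_0<u/(sA)$. We show that $\Psi$ vanishes on $(b,a+h_0/L]$, where $\Lambda=x^2/2+O(\log L)$. Where $q(x)\le tL^2/2$, Lemma 8 and $m(t/2)<m(t)$ give $k-\eta'x^2/2\le-c_0L^2$. Where $tL^2/2\le q(x)\le2tL^2$, concavity gives

$$\kappa'(q(x))\ge\frac{\kappa(3tL^2)-\kappa(2tL^2)}{tL^2}\ge c_0.$$

Thus $k'\ge c_0L^2$ there, and $k-\eta'x^2/2$ is increasing. By (C2), it is at most $-c_0L$ up to $a+h_0/L$, as required.

For $h\ge h_0$, the bound $\kappa'\le1/2$ and (C2) give

$$\Psi(a+h/L)/L\le C(1+|h|)e^{s|h|/L}.$$

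Also $\varphi(a+h/L)/\varphi(a)\le Ce^{-h}$, and this ratio tends to $e^{-h}$. Dominated convergence yields

$$\frac{\gamma(\Psi)}{\varphi(a)}\to\frac12\int[sAh-u]_+e^{-h}\,dh=\frac12sA\,e^{-u/(sA)}.\qquad\square$$

### C.3 THRESHOLD ENCODERS

**Lemma 10.** *Suppose $q(x)/L^2$ stays in a compact subset of $(0,\infty)$. Then $W_x=\mathbf 1\{X>x\}$ satisfies*

$$I(W_x)=\bar\Phi(x)\big(x^2/2+O(\log L)\big),\qquad g(W_x)\ge\int_x^\infty k\,d\gamma-C\bar\Phi(x)\log L.$$

*Proof.* The first statement follows from $I(W_x)=h_2(\bar\Phi(x))$ and $\bar\Phi(x)\sim\varphi(x)/x$.

For $\mu=\gamma(\cdot\mid X>x)$ we have $\mu(q)=O(L^2)$. In both classes, (B6) or the Gaussian KL formula gives

$$\mathrm{KL}(N_q\|Q_\gamma)\ge k-\tfrac12\log(eq)-\tfrac12(\bar q-1)q.$$

Also $\int\mathrm{KL}(N_q\|Q_\mu)\,d\mu\le\frac12\log\mu(q)$. By (A2), $\Gamma(\mu)\ge\mu(k)-C\log L$. Now use $g(W_x)\ge\bar\Phi(x)\Gamma(\mu)$. □

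### C.4 PROOF OF PROPOSITION 6

*Proof.* For the upper bound, apply Lemma 5 with slope $\eta'-CL^{-2}$, replace its minimum by one, and average over $\mu_W$. Lemma 9 evaluates the resulting integral.

For the lower bound, take $h_*=u/(sA)$ and $x=a+h_*/L$. By Lemma 10 and (C2),

$$g(W_x)-\eta'I(W_x)\ge\int_x^\infty[k(x')-k(x)]\,\gamma(dx')-o(\varphi(a)).$$

The integrand is nonnegative. At $x'=a+h/L$ it equals $\frac12LsA(h-h_*)+o(L)$. By Fatou's lemma, the integral is at least $(\frac12sAe^{-h_*}-o(1))\varphi(a)$. □

## D PROOFS OF THE SHARP SEPARATION RESULTS

From now on $m(t)=\eta$, $a=a(t)$, and $p=\bar\Phi(a)\sim\varphi(a)/L$. Put

$$R_0=R_U(D-d_0),\qquad\eta_0=-1/R_U'(D-d_0)=\eta-O(M^{-2}).$$

Since $0\le g\le d_0$, convexity of $R_U$ gives

$$I-g/\eta_0\le\mathcal R(W)-R_0\le I-g/\eta.\tag{D1}$$

Taking infima,

$$S(\eta)/\eta\le R_0-R_P\le S(\eta_0)/\eta_0=O(\varphi(a)).\tag{D2}$$

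### D.1 THE FREE EPISTEMIC RATE

*Proof of the first equivalence in Theorem 3(i).* Let $W=W_M$ be any family with

$$\mathcal R(W)\le R_P+p^2.\tag{D3}$$

By (D1), (D2) and Proposition 6,

$$g(W)-\eta_0I(W)\ge(1-o(1))S(\eta).\tag{D4}$$

For fixed $u\ne0$, subtract the inequality $g-(\eta+u/L)I\le S(\eta+u/L)$. This gives

$$\frac{u+o(1)}L\,I(W)\ge\tfrac12sA\big(1-e^{-u/(sA)}+o(1)\big)\varphi(a).$$

Positive $u$ gives a lower bound on $I(W)$, and negative $u$ gives an upper bound. Letting $M\to\infty$ and then $u\to0$ shows that

$$I(W)\sim\tfrac12L\varphi(a)\sim\tfrac12pL^2.\tag{D5}$$

The family was arbitrary, so (D5) holds uniformly under (D3). Proposition 1 gives the claim for $J_E^+$. □

### D.2 THE SEPARATION BOUNDARY

Information about $X$ need not reduce its mean-square error. To prove exact collapse, we must exclude encoders that mix the rare event with typical contexts. The next lemma shows that separating such a mixture improves the objective.

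**Lemma 11 (Splitting a posterior).** *Let $\omega,\epsilon_M\to0$ with $\omega\ge1/L$, and fix $\xi\in(0,1/2)$. Suppose $\mu(q)<\infty$ and $\alpha=\mu((b,\infty))$ satisfies*

$$e^{-\omega L^2}\le\alpha\le1-\xi,\qquad\mu((b,a])\le\epsilon_M\alpha.$$

*Let $\mu_1,\mu_0$ be $\mu$ conditioned on $X>b$ and on $X\le b$. There is a constant $\eta_1>\eta$ such that, for large $M$ and all such $\mu$,*

$$\Sigma:=\alpha\Gamma(\mu_1)+(1-\alpha)\Gamma(\mu_0)-\Gamma(\mu)\ge\eta_1h_2(\alpha).$$

*Proof.* In class B, $\Sigma$ is the mutual information between $Y$ and $\mathbf 1\{X>b\}$ under $\mu$. Decide that $X>b$ when $Y^2>\sqrt\omega L^2$. Under $\mu_0$ we have $q\le2$, so the error probability is at most $2e^{-\sqrt\omega L^2/4}=o(\alpha)$. Under $\mu_1$ it is $o(1)$, because $q(a)\sim tL^2$. The total error is thus at most $\epsilon\alpha$, with $\epsilon\to0$ uniformly. Since $h_2(\alpha)\ge\alpha\log(1/\alpha)\ge\xi\alpha$,

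$$h_2(\epsilon\alpha)\le\epsilon\alpha\log\frac e{\epsilon\alpha}=o(h_2(\alpha)).$$

Fano's inequality gives $\Sigma\ge(1-o(1))h_2(\alpha)$. This suffices because $\eta<1$.

In class F,

$$\Sigma=\tfrac12[\log(1-\alpha+\alpha r)-\alpha\log r],\qquad r=\mu_1(q)/\mu_0(q)\ge tL^2/3.$$

This expression increases in $r\ge1$, so take $r=tL^2/3$. It is concave in $\alpha$ and vanishes at zero. It is at least $1/4$ at $\alpha=1/r$, and it diverges at both $\alpha=1/L$ and $\alpha=1-\xi$. Concavity gives three bounds.

- For $\alpha\le1/r$, we have $\Sigma\ge\alpha r/4$, while $h_2(\alpha)\le\alpha(1+\omega L^2)=o(\alpha r)$.
- For $1/r\le\alpha\le1/L$, we have $\Sigma\ge1/4$, while $h_2(\alpha)=o(1)$.
- For $1/L\le\alpha\le1-\xi$, we have $\Sigma\to\infty$.

Hence $\Sigma/h_2(\alpha)\to\infty$ uniformly. □

*Proof of the second equivalence in Theorem 3(i).* Theorem 2 gives $\delta_c\le2J_E^+\sim pL^2$. It remains to show that every family satisfying (D3) has $\mathrm{ev}(W)\ge(1-o(1))pL^2$. The bound is then uniform under (D3), so the infimum defining $R_P$ is unaffected by an epistemic constraint at that level.

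**Step 1: find the outputs that report the tail.** Put $\alpha_W=\mu_W((b,\infty))$. Average Lemma 5 with $\eta'=\eta_0-CL^{-2}$, and let $\vartheta(X,W)$ denote the minimum in its integrand. Then

$$g-\eta_0I\le(1+L^{-2})\,\mathbb E[\Psi(X)\vartheta(X,W)].$$

Since $\gamma(\Psi)\sim S(\eta)$, (D4) implies $\mathbb E[\Psi(X)(1-\vartheta)]=o(pL)$.

Fix $\omega,h\in(0,1/2)$, and consider the event

$$\alpha_W<e^{-\omega L^2},\qquad h\le L(X-a)\le1/h.$$

On it, $1-\vartheta\ge2\omega-o(1)$, and $\Psi(X)\ge c_0hL$ by (C2). Its probability is therefore $o(p)$. The displayed window for $X$ has probability $(e^{-h}-e^{-1/h}+o(1))p$. Letting $h\downarrow0$ gives

$$\Pr\{X>a,\ \alpha_W<e^{-\omega L^2}\}=o(p).$$

By a diagonal argument, this remains true for some $\omega=\omega_M\to0$ with $\omega\ge1/L$. For that choice, put $E_0=\{\alpha_W\ge e^{-\omega L^2}\}$. Then $\Pr(X>a,E_0)\sim p$.

**Step 2: exclude intermediate contexts.** On $E_0$, binary data processing gives

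$$\mathrm{KL}(\mu_W\|\gamma)\ge\alpha_W\big[\log(\alpha_W/\bar\Phi(b))-1\big]\ge(1-o(1))\alpha_WL^2/2.$$

By (D5), $\Pr(X>b,E_0)\le(1+o(1))p$. Hence $\Pr(b<X\le a,E_0)=o(p)$. By Markov's inequality, there is $\epsilon_M\to0$ such that

$$E_1=E_0\cap\{\mu_W((b,a])\le\epsilon_M\alpha_W\}$$

satisfies $\mathbb E[\alpha_W;E_1]\sim p$.

**Step 3: exclude typical contexts.** Fix $\xi\in(0,1/6)$. Refine $W$ by revealing $\mathbf 1\{X>b\}$ on the event $E_2=E_1\cap\{\alpha_W\le1-\xi\}$. This raises $I$ by $\mathbb E[h_2(\alpha_W);E_2]$. By Lemma 11, it raises $g$ by at least $\eta_1$ times as much. Since $-R_U'\ge1/\eta$ on $(0,D]$, (D3) forces

$$p^2\ge(\eta_1/\eta-1)\,\mathbb E[h_2(\alpha_W);E_2]\ge(\eta_1/\eta-1)\,\xi\,\mathbb E[\alpha_W;E_2].$$

The event $E_3=E_1\setminus E_2$ is determined by $W$, and $\alpha_W>1-\xi$ on it. It therefore satisfies

$$\Pr(E_3,X>b)\sim p,\qquad\Pr(E_3,X\le b)\le3\xi p.$$

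Since $\mathbb E[|X|;X<-2L]=o(p)$, we obtain $\mathbb E[X;E_3]\ge(1-6\xi-o(1))pL$. By Cauchy–Schwarz,

$$\mathrm{ev}(W)\ge\frac{\mathbb E[X;E_3]^2}{\Pr(E_3)}\ge\Big(\frac{(1-6\xi)^2}{1+3\xi}-o(1)\Big)pL^2.$$

Let $\xi\downarrow0$. □

*Proof of Corollary 4.* Part (i) gives $x_{\delta_c}^2=a^2+O(\log L)$, so $x_{\delta_c}=a+o(1)$. Hence $M_{\delta_c}/M\to t$. Choose $M_0$ so that, for $M\ge M_0$,

$$(1-\epsilon)M_{\delta_c}/t<M<(1+\epsilon)M_{\delta_c}/t,$$

and $\delta_c$ lies in the neighborhood of zero where $M_\delta$ is strictly decreasing. Choose $\delta_0$ in that neighborhood with $M_{\delta_0}/t\ge M_0$. The two hypotheses of the corollary then imply $\delta<\delta_c$ and $\delta>\delta_c$, respectively. □

### D.3 THE UNIFORM PROFILE

*Proof of Theorem 3(ii).* The function $[1-m(T)/\eta]_+$ extends continuously to $[0,\infty]$. By compactness, it suffices to treat sequences along which $M\to\infty$ and

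$$M_\delta/M=e^{s(x_\delta-L)}/x_\delta^2\to T\in[0,\infty].$$

We first note that

$$\varphi(a(t'))=o(\delta)\qquad\text{for every fixed }t'>T.\tag{D6}$$

Indeed, $e^{s(a(t')-L)}/a(t')^2\to t'$, and the logarithmic derivative of $e^{sx}/x^2$ tends to $s$. Hence $a(t')-x_\delta$ is eventually bounded below by a positive constant. Since $a(t')\to\infty$ and $\delta=e^{1-x_\delta^2/2}$, (D6) follows.

**Lower bound.** Only $T<t$ needs proof. Choose $t'\in(T,t)$. If $\mathrm{ev}(W)\ge\delta$, then $I(W)\ge r_E\ge\delta/2$. By (D1), Proposition 6 and (D6),

$$\mathcal R(W)-R_P\ge\Big(1-\frac{m(t')}{\eta_0}\Big)I(W)-\frac{S(m(t'))}{\eta_0}\ge\Big(1-\frac{m(t')}\eta-o(1)\Big)r_E.$$

Let $t'\downarrow T$.

**Upper bound.** For $T=0$, use $\Delta R_E\le r_E$.

For $0<T<t$, we have $\delta\to0$ and $x_\delta=L+s^{-1}\log(TL^2)+o(1)$. Choose $x\to\infty$ so that

$$\delta=\mathrm{ev}(W_x)=\frac{\varphi(x)^2}{\bar\Phi(x)(1-\bar\Phi(x))}\sim x^2\bar\Phi(x).$$

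Then $x=x_\delta+o(1)$ and $q(x)/L^2\to T$. Lemmas 8 and 10 give $I(W_x)\sim r_E$ and $g(W_x)\ge(m(T)-o(1))r_E$. By (D1), (D2) and (D6),

$$\Delta R_E\le I(W_x)-g(W_x)/\eta+O(\varphi(a))\le(1-m(T)/\eta+o(1))r_E.$$

For $T\ge t$, fix $T'\in(0,t)$ and define $\delta'$ by $x_{\delta'}=L+s^{-1}\log(T'L^2)$. Eventually $\delta<\delta'$, and both tend to zero. Convexity gives $\Delta R_E(\delta)/\delta\le\Delta R_E(\delta')/\delta'$. The preceding case therefore yields $\limsup\Delta R_E/r_E\le1-m(T')/\eta$. Let $T'\uparrow t$. □

### D.4 THE SECOND-ORDER TERM

**Lemma 12.** *In both classes, uniformly over all context encoders,*

$$g(W)=\frac{\sigma_0^4}{4M^2}\operatorname{Var}\mathbb E[e^{sX}\mid W]+O(M^{-3}).$$

*Proof.* By the law of total variance, it suffices to show that

$$d(W)=\tfrac14\mathbb E\operatorname{Var}(q\mid W)+O(M^{-3}).\tag{D7}$$

For $y\ge0$ we have $|\log(1+y)-y+y^2/2|\le y^3/3$. With Jensen's inequality, this gives

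$$\tfrac12[\log\mu(q)-\mu(\log q)]=\tfrac14\operatorname{Var}_\mu q+O\big(\mu((q-1)^3)\big).\tag{D8}$$

Averaging proves (D7) in class F and its upper bound in class B.

For the lower bound in class B, first let $\mu$ be supported on $\{q\le3/2\}$. Let $j,j'$ be independent copies of $q/\mu(q)-1$ under $\mu$. They are centered and bounded by $1/2$. Gaussian integration gives

$$\mathrm{KL}(Q_\mu\|N_{\mu(q)})\le\chi^2(Q_\mu\|N_{\mu(q)})=\mathbb E(1-jj')^{-1/2}-1\le C(\mathbb Ej^2)^2\le C\mu((q-1)^3).$$

By (A2), the Bayes loss of such a $\mu$ also has the expansion (D8).

Now let $W'=(W,\mathbf 1\{q>3/2\})$. Then

$$d(W)\ge d(W')\ge\tfrac14\mathbb E[\operatorname{Var}(q\mid W');q\le3/2]-O(M^{-3}).$$

Using $\mathbb E[q\mid W,q\le3/2]$ as an estimator of $q$, with value one where it is undefined, shows that

$$\mathbb E\operatorname{Var}(q\mid W)\le\mathbb E[\operatorname{Var}(q\mid W');q\le3/2]+\mathbb E[q^2;q>3/2].$$

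The last term is at most $C\,\mathbb E(q-1)^3=O(M^{-3})$. □

*Proof of Theorem 3(iii).* Since $\varphi(a)$ is smaller than every power of $1/M$, (D1) and (D2) give

$$\mathcal R(W)-R_P=I(W)-g(W)/\eta+O(M^{-4})$$

uniformly in $W$. The Gaussian test channel with $\mathrm{ev}=\delta$ has $I=r_E$ and $\operatorname{Var}\mathbb E[e^{sX}\mid W]=e^{s^2}(e^{s^2\delta}-1)$. Lemma 12 then gives the upper bound.

For the lower bound, $g=O(M^{-2})$ allows us to restrict attention to encoders with $\mathrm{ev}(W)\ge\delta$ and $I(W)\le r_E+CM^{-2}$. Put $\widehat X=\mathbb E[X\mid W]$. Let $P_1$ be the law of $(X,W)$, and let $P_2$ be the law of $(\widehat X+\sqrt{1-\delta}\,G,W)$ with $G$ independent. Then

$$\mathrm{KL}(P_1\|P_2)=I(W)-r_E+\frac12\Big(\frac{1-\mathrm{ev}(W)}{1-\delta}-1\Big)\le CM^{-2}.$$

Define

$$F_1(W)=\mathbb E[e^{sX}\mid W],\qquad F_2(W)=e^{s\widehat X+s^2(1-\delta)/2}.$$

These are the conditional means of $e^{sx}$ under $P_1$ and $P_2$. Apply (A1) to the functions $e^{sx}(F_1+F_2)$ and $e^{2sx}$. Their second moments under both laws are uniformly bounded, by conditional Jensen and Cauchy–Schwarz. We obtain

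$$\mathbb EF_1^2=\mathbb EF_2^2+O(M^{-1}),\qquad e^{2s^2}=e^{s^2(1-\delta)}\,\mathbb EF_2^2+O(M^{-1}).$$

Since $\mathbb EF_1=e^{s^2/2}$, it follows that $\operatorname{Var}F_1=e^{s^2}(e^{s^2\delta}-1)+O(M^{-1})$. Lemma 12 and $I(W)\ge r_E$ give the matching lower bound. □
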